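# Optimal Estimation of Projection Correlation and Label-Efficient Selection of General Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much data is needed to estimate the projection correlation and to select a layer of a pre-trained network with it. The known deviation inequality has an exponent of order $n\varepsilon^2(\sigma_x\sigma_y)^6$, where $\sigma_x$ and $\sigma_y$ are the projection variances. We replace it by $n\varepsilon^2\min(\sigma_x,\sigma_y)$ and show that no estimator does better. Only part of the sample has to be paired. In dimensions $p\ge q$, accuracy $\varepsilon$ with confidence $1-\delta$ takes order $\sqrt q\log(1/\delta)/\varepsilon^2$ pairs and order $\sqrt p\log(1/\delta)/\varepsilon^2$ observations of the longer vector. Both numbers are optimal, and the only condition is that no atom carries almost all the mass. Hence, given unlabeled images, the number of labels needed to select a layer does not grow with the widths of the layers. The proofs rest on a dimension-free comparison inequality for the angles under which a distribution is seen from different points.

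## 1. Introduction

The early layers of a convolutional network tend to transfer to a new task, while the late ones are tied to the task on which they were trained (Yosinski et al., 2014). The paper *Selection of General Convolutional Layers with Projection Correlation* (Anonymous, n.d.) locates the change by maximizing, over the layers, the projection correlation (Zhu et al., 2017) between the features of a layer and the target response. Layers are wide and target labels are scarce, so it matters how much data this comparison requires.

The main theorem of that paper bounds the probability of an error $\varepsilon$ in the squared sample projection correlation by $C\exp\{-cn\varepsilon^2\gamma\}$. Here $\gamma\asymp(\sigma_x\sigma_y)^6$, with $\sigma_x=\mathrm{Pcov}(X,X)$ and $\sigma_y=\mathrm{Pcov}(Y,Y)$. A bound of the same order is Theorem 1 of (Liu et al., 2022), and we know of no sharper one. It has three limitations. First, the dimensions are hidden in $\gamma$: for standard Gaussian vectors in $\mathbb R^p$ and $\mathbb R^q$, the bound says nothing until $n\gtrsim(pq)^3$. Second, it comes with no lower bound. Third, every observation must be labeled.

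We remove these limitations. For a bias-corrected estimator we replace $\gamma$ by $\min(\sigma_x,\sigma_y)$, which is optimal among all estimators. The original estimator obeys the same inequality beyond a sample size whose order we determine. We then show that the number of *pairs* is governed by $\max(\sigma_x,\sigma_y)$ once unpaired observations are available. For a response with $K$ classes, none of them dominant, $O(\sqrt K\log(J/\delta)/\varepsilon^2)$ labels suffice to select an $\varepsilon$-best layer out of $J$, whatever the dimensions of the features. We prove matching lower bounds for both the labeled and the total sample size.

The main obstacle is geometric. Projection covariance averages a kernel covariance over a random anchor point, and a few unusual anchors could in principle dominate the average. We show that the variance seen from *any* anchor is at most a universal constant times the projection variance. To prove this, we show that a small projection variance forces the distribution onto a thin shell or onto a single atom. This is a quantitative converse to the familiar fact that samples from a high-dimensional shell form nearly equilateral triangles (Hall et al., 2005; Huang et al., 2026).

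Earlier work on the optimality and high-dimensional behavior of projection correlation concerns testing (Xu & Zhu, 2022; Zhang & Zhu, 2024). For measures built from fixed kernels, which involve no random anchor, there are error bounds (Cortes et al., 2012; Xiong et al., 2026) and minimax lower bounds (Cribeiro-Ramallo et al., 2026). Several of our tools are borrowed. The bias correction is that of (Song et al., 2012), applied at each anchor. The failure of the uncorrected estimator parallels that of distance correlation (Székely & Rizzo, 2013). Operator-norm variance bounds for kernel statistics appear in (Marienwald et al., 2020), and medians of U-statistics in (Joly & Lugosi, 2016). The lower bounds use standard testing reductions (Tsybakov, 2009).

Section 2 presents the comparison inequality and the deviation bounds. Section 3 brings in unlabeled data and gives the lower bounds. Section 4 treats layer selection. The results are theoretical, and we have not optimized constants. All proofs are in the supplemental material that follows the references.

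## 2. Projection correlation

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector and the Hilbert–Schmidt norm of an operator or tensor.

Give the unit sphere of $\mathbb R^p$ its uniform probability measure. For an *anchor* $z$ and a point $x$, define the square-integrable function
$$\phi_z(x):\ \alpha\mapsto\sqrt{\pi/2}\,\{2I(\alpha^{\mathrm T}x\le\alpha^{\mathrm T}z)-1\},$$
and put
$$\theta_z(x,x')=\tfrac12\|\phi_z(x)-\phi_z(x')\|^2=\tfrac\pi2-\langle\phi_z(x),\phi_z(x')\rangle .$$
If $x,x'\ne z$, this is the angle between $x-z$ and $x'-z$, because a random hyperplane separates two directions with probability equal to their angle divided by $\pi$. It equals $\pi/2$ if exactly one of the two points is $z$, and $0$ if both are.

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ be random vectors, and let $Z$ be an independent copy of $(X,Y)$. For $z=(z_1,z_2)$, let $\Gamma_z$ be the cross-covariance of $\phi_{z_1}(X)$ and $\phi_{z_2}(Y)$. Then
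$$\mathrm{Pcov}(X,Y)^2=E\|\Gamma_Z\|^2,\qquad \mathrm{PC}(X,Y)=\frac{\mathrm{Pcov}(X,Y)}{\sqrt{\sigma_x\sigma_y}}\in[0,1].\tag{1}$$
This is the integral definition used in (Anonymous, n.d.), up to a normalization that cancels in $\mathrm{PC}$. For atomless marginals it coincides with the arccosine formula of (Zhu et al., 2017). It also dictates the above treatment of ties, which matters for class labels. We write $\sigma_-=\min(\sigma_x,\sigma_y)$ and $\sigma_+=\max(\sigma_x,\sigma_y)$, and assume that neither vector is constant. A ratio with zero denominator is read as $0$.

The variance seen from an anchor $z\in\mathbb R^p$ is $s_x(z)=\|\mathrm{Cov}\,\phi_z(X)\|$, so that $\sigma_x^2=E\,s_x(X)^2$. For a center $\mu$ and a radius $r>0$, put $\bar X=(X-\mu)/r$ and
$$\Lambda(\mu,r)=E\min\{1,(\|\bar X\|^2-1)^2\}+\big\|E\,\bar X\bar X^{\mathrm T}I(\|\bar X\|\le2)\big\|.$$
This is small when $X$ lies near a sphere and is spread over many directions.

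**Theorem 2.1 (comparison of anchors).** *Let $\eta=\max_a\Pr\{X=a\}$, and let $d$ be the dimension of the affine hull of the support of $X$. Then*
$$\sup_{z\in\mathbb R^p}s_x(z)\le C\sigma_x,\qquad \sigma_x\ge\frac{1-\eta^2}{3\sqrt d}.$$
*If $\eta\le9/10$, then also $\sigma_x\asymp\inf_{\mu,r}\Lambda(\mu,r)$.*

We now turn to estimation from $n\ge5$ independent pairs $W_i=(X_i,Y_i)$. The estimator of (Anonymous, n.d.) and (Liu et al., 2022) is
$$V_n(X,Y)=n^{-3}\sum_{k,l,r}A_{klr}B_{klr},\qquad \widehat{\mathrm{PC}}{}^2=\frac{V_n(X,Y)}{\sqrt{V_n(X,X)V_n(Y,Y)}}.$$
Here $A_{klr}$ is the double centering in $(k,l)$ of $a_{klr}=\theta_{X_r}(X_k,X_l)I(k\ne r,\,l\ne r)$, and $B_{klr}$ is obtained from the analogous $b_{klr}$. Put
$$h_{rijkl}=\tfrac14(a_{ikr}-a_{ilr}-a_{jkr}+a_{jlr})(b_{ikr}-b_{ilr}-b_{jkr}+b_{jlr}).$$
Expanding the product shows that $V_n$ is the average of $h_{rijkl}$ over all five-tuples. Let $U_n$ be its average over five-tuples of distinct indices. For each anchor, this is the unbiased statistic of (Song et al., 2012) on the other $n-1$ pairs, so it has the same order of computational cost as $V_n$. Define
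$$\widetilde{\mathrm{Pcov}}=\sqrt{\max(U_n,0)},\qquad \widetilde{\mathrm{PC}}=\min\Bigg\{1,\frac{\widetilde{\mathrm{Pcov}}(X,Y)}{\{\widetilde{\mathrm{Pcov}}(X,X)\,\widetilde{\mathrm{Pcov}}(Y,Y)\}^{1/2}}\Bigg\}.$$

**Theorem 2.2 (deviation inequalities).** *For every law of $(X,Y)$, every $n\ge5$ and every $0<\varepsilon<1$,*
$$\Pr\{|\widetilde{\mathrm{Pcov}}-\mathrm{Pcov}|>\varepsilon\}\le8\exp\{-cn\min(\varepsilon^2/\sigma_-,\varepsilon)\},\tag{2}$$
$$\Pr\{|\widetilde{\mathrm{PC}}-\mathrm{PC}|>\varepsilon\}\le8\exp\{-cn\varepsilon^2\sigma_-\}.\tag{3}$$
*If $n\ge C/(\varepsilon\sigma_-^2)$, then also*
$$\Pr\{|\widehat{\mathrm{PC}}{}^2-\mathrm{PC}^2|>\varepsilon\}\le8\exp\{-cn\varepsilon^2\sigma_-\}.\tag{4}$$

The condition on $n$ in (4) has the right order.

**Proposition 2.3.** *Let $X$ and $Y$ be independent standard Gaussian vectors in $\mathbb R^p$. Then $\mathrm{PC}=0$, $\sigma_-^2\asymp1/p$, and for all $n\ge C$,*
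$$\Pr\{\widehat{\mathrm{PC}}{}^2\ge c\min(1,p/n)\}\ge c.$$

**Remark 2.4.** *In the notation $\gamma_x=\sigma_x^2$, $\gamma_y=\sigma_y^2$ of (Anonymous, n.d.), the factor $\gamma_x^3\gamma_y^3$ has become $\min(\gamma_x,\gamma_y)^{1/2}$. Up to constants, the condition in (4) holds whenever the earlier bound is informative. Inequality (3) controls the correlation itself, which is stronger than controlling its square.*

## 3. Measure the generality of layers with unlabeled data

In transfer learning, $X$ is the feature vector of a layer and $Y$ is the target response, so $X$ can be observed without a label. Suppose that we have $n$ pairs together with independent unpaired observations. Let $N_x\ge n$ and $N_y\ge n$ be the total numbers of observations of $X$ and of $Y$.

Fix $0<\delta<1$. Put $t=\log(3/\delta)$, and let $M$ be the smallest odd integer with $M\ge8t$. Split the pairs into $M$ blocks of size $\lfloor n/M\rfloor$, and let $\overline{\mathrm{Pcov}}$ be the median of $\widetilde{\mathrm{Pcov}}(X,Y)$ over the blocks. In the same way, compute $\bar\sigma_x$ from $\widetilde{\mathrm{Pcov}}(X,X)$ using all $N_x$ observations of $X$, and compute $\bar\sigma_y$ using all $N_y$ observations of $Y$. Set
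$$\overline{\mathrm{PC}}=\min\{1,\overline{\mathrm{Pcov}}/\sqrt{\bar\sigma_x\bar\sigma_y}\}.$$

**Theorem 3.1 (paired and unpaired samples).** *For every law of $(X,Y)$ and every $n\ge5M$, with probability at least $1-\delta$,*
$$|\overline{\mathrm{PC}}-\mathrm{PC}|\le C\left(\sqrt{\frac t{n\sigma_+}}+\sqrt{\frac t{N_x\sigma_x}}+\sqrt{\frac t{N_y\sigma_y}}\right).\tag{5}$$
*The same holds with $\sigma_x,\sigma_y,\sigma_+$ replaced by $\bar\sigma_x,\bar\sigma_y,\max(\bar\sigma_x,\bar\sigma_y)$.*

One mild condition turns (5) into a statement about dimensions alone.

**Assumption 1 (No dominant atom).** *Neither $X$ nor $Y$ takes any single value with probability above $9/10$.*

Under Assumption 1, Theorem 2.1 gives $\sigma_x\ge1/(16\sqrt p)$ and $\sigma_y\ge1/(16\sqrt q)$. Hence, for $\delta\le1/2$, accuracy $\varepsilon$ in both $\mathrm{PC}$ and $\mathrm{PC}^2$ is reached with probability $1-\delta$ once
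$$n\ge C\sqrt{\min(p,q)}\,\frac{\log(1/\delta)}{\varepsilon^2},\qquad N_x\ge C\sqrt p\,\frac{\log(1/\delta)}{\varepsilon^2},\qquad N_y\ge C\sqrt q\,\frac{\log(1/\delta)}{\varepsilon^2}.\tag{6}$$

All three conditions are necessary. For a sufficiently large absolute constant $C_0$, let $\mathcal P_{p,q}$ consist of the laws on $\mathbb R^p\times\mathbb R^q$ that have a density and satisfy $\sigma_x\le C_0/\sqrt p$ and $\sigma_y\le C_0/\sqrt q$.

**Theorem 3.2 (optimality).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $p,q\ge1$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/8$. If some estimator is within $\varepsilon$ of $\mathrm{PC}^2$ with probability at least $1-\delta$ under every law in $\mathcal P_{p,q}$, then the three inequalities in (6) hold with $c$ in place of $C$.*

**Remark 3.3.** *On $\mathcal P_{p,q}$ we have $\sigma_x\asymp p^{-1/2}$ and $\sigma_y\asymp q^{-1/2}$. Thus each term of (5) is sharp at every order of magnitude of $(\sigma_x,\sigma_y)$. Taking $N_x=N_y=n$ shows that the exponent in (3) and (4) is sharp too. For $p=q$ and small $\varepsilon,\delta$, the worst-case sample size of the original estimator under Assumption 1 is of order exactly $p/\varepsilon+\sqrt p\log(1/\delta)/\varepsilon^2$. The earlier guarantee asks for $p^6\log(1/\delta)/\varepsilon^2$.*

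## 4. Selection of layers

Let $\mathbf\Phi^1,\dots,\mathbf\Phi^J$ be the feature maps of $J\ge2$ layers, and let $(X^t,Y^t)$ be the target input and response. Put
$$\omega_j=\mathrm{PC}(\mathbf\Phi^j(X^t),Y^t),\qquad \sigma_j=\mathrm{Pcov}(\mathbf\Phi^j(X^t),\mathbf\Phi^j(X^t)),\qquad\sigma_*=\min_j\sigma_j.$$
We observe $N$ inputs, of which $n$ are labeled. The projection variance $\sigma_y$ of the response is common to all layers and need not be estimated.

**Algorithm 1** Label-efficient selection of general layers

1. Let $M$ be the smallest odd integer with $M\ge8\log(3J/\delta)$.
2. For each $j$, compute $\overline{\mathrm{Pcov}}_j$ from $M$ blocks of the labeled sample.
3. For each $j$, compute $\bar\sigma_j$ from $M$ blocks of all $N$ inputs.
4. Return a maximizer $\widehat j$ of $\overline{\mathrm{Pcov}}_j/\sqrt{\bar\sigma_j}$.

The output can serve as the initial cut-off in the forward-adding procedure of (Anonymous, n.d.).

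**Theorem 4.1 (sample complexity of layer selection).**

*(a) Let $0<\varepsilon<1$ and $0<\delta\le1/2$. Algorithm 1 satisfies*
$$\Pr\{\omega_{\widehat j}^2\ge\max_j\omega_j^2-\varepsilon\}\ge1-\delta\tag{7}$$
*whenever*
$$n\ge\frac{C\log(J/\delta)}{\varepsilon^2\max(\sigma_y,\sigma_*)},\qquad N\ge\frac{C\log(J/\delta)}{\varepsilon^2\sigma_*}.$$

*(b) Let $p,q,\varepsilon,\delta$ be as in Theorem 3.2. Suppose that a rule satisfies (7) for all feature maps and target laws under which every $(\mathbf\Phi^j(X^t),Y^t)$ has its law in $\mathcal P_{p,q}$. Then*
$$n\ge c\sqrt{\min(p,q)}\,\frac{\log(J/\delta)}{\varepsilon^2},\qquad N\ge c\sqrt p\,\frac{\log(J/\delta)}{\varepsilon^2}.$$

**Remark 4.2.** *The two parts match on $\mathcal P_{p,q}$. As in (Anonymous, n.d.), the theory puts no restriction on the feature maps, so part (b) is not a claim about a particular architecture. If $Y^t$ has $K$ classes, none of probability above $9/10$, then $\sigma_y\ge1/(16\sqrt K)$ under any encoding by distinct vectors. This gives the label bound announced in Section 1.*

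**Remark 4.3.** *If the best layer $j^\ast$ leads all others by more than $\varepsilon$ in squared correlation, then (7) gives $\widehat j=j^\ast$. The signal strength condition of (Anonymous, n.d.) constrains only the descents between consecutive layers. It allows an earlier layer to be arbitrarily close to the best one, which is why we use the gap to the runner-up. The guarantee (7) itself needs no gap.*

## References

Anonymous. Selection of general convolutional layers with projection correlation. Manuscript submitted to ICML, n.d.

Cortes, C., Mohri, M., and Rostamizadeh, A. Algorithms for learning kernels based on centered alignment. *Journal of Machine Learning Research*, 13, 2012.

Cribeiro-Ramallo, J., Kalinke, F., and Szabó, Z. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. *arXiv:2607.24235*, 2026.

Gebelein, H. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21, 1941.

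Giné, E., Latała, R., and Zinn, J. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.

Hall, P., Marron, J. S., and Neeman, A. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B*, 67, 2005.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Huang, C.-H., Chen, C.-W., and Chung, S.-C. Interpretable intrinsic dimension estimation through componentwise calibration of distance and angle. *arXiv:2609.37114*, 2026.

Joly, E. and Lugosi, G. Robust estimation of U-statistics. *Stochastic Processes and their Applications*, 126, 2016.

Liu, W., Ke, Y., Liu, J., and Li, R. Model-free feature screening and FDR control with knockoff features. *Journal of the American Statistical Association*, 117, 2022. arXiv:1908.06597.

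Marienwald, H., Fermanian, J.-B., and Blanchard, G. High-dimensional multi-task averaging and application to kernel mean embedding. *arXiv:2011.06794*, 2020.

Song, L., Smola, A., Gretton, A., Bedo, J., and Borgwardt, K. Feature selection via dependence maximization. *Journal of Machine Learning Research*, 13, 2012.

Székely, G. J. and Rizzo, M. L. The distance correlation t-test of independence in high dimension. *Journal of Multivariate Analysis*, 117, 2013.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Xiong, S., Harvey, S. E., Zavatone-Veth, J., and Williams, A. H. Centered kernel distance: Dimension-free error bounds for comparing neural representations. *arXiv:2611.33447*, 2026.

Xu, K. and Zhu, L. Power analysis of projection-pursuit independence tests. *Statistica Sinica*, 32, 2022.

Yosinski, J., Clune, J., Bengio, Y., and Lipson, H. How transferable are features in deep neural networks? In *NIPS*, 2014.

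Zhang, Y. and Zhu, L. Projective independence tests in high dimensions: the curses and the cures. *Biometrika*, 111, 2024.

Zhu, L., Xu, K., Li, R., and Zhong, W. Projection correlation between two random vectors. *Biometrika*, 104, 2017.

# Supplemental material

Auxiliary notation is local to each section.

## A. Proof of Theorem 2.1

Write $s=s_x$ and $\sigma=\sigma_x$, and let $X',X_1,X_2,X_3$ be independent copies of $X$. Put $u_z(x)=(x-z)/\|x-z\|$, with $u_z(z)=0$. Let $m_z$ and $\Sigma_z$ be the mean and covariance of $u_z(X)$.

For a kernel $K$, let $\widetilde K$ be its double centering under the law of $X$. If $K$ and $K'$ are bounded kernels with feature maps, then $E\widetilde K(X,X')\widetilde K'(X,X')$ is the squared norm of the cross-covariance of the features. In particular it is nonnegative. With $\kappa=\langle u_z(x),u_z(x')\rangle$, we have
$$\langle\phi_z(x),\phi_z(x')\rangle=\kappa+(\arcsin\kappa-\kappa)+\tfrac\pi2I(x=z)I(x'=z).$$
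All three summands are positive semidefinite kernels, the second because its power series in $\kappa$ has nonnegative coefficients. Keeping only the first summand gives the first inequality below. Keeping only the third, with $z$ at a largest atom, gives the second:
$$s(z)\ge\|\Sigma_z\|,\qquad\sigma\ge\eta^{3/2}(1-\eta).\tag{A.1}$$

Double centering is an orthogonal projection that annihilates additive functions. So for all bounded $f$ and $g$,
$$s(z)\le\|\theta_z(X,X')-f(X)-g(X')\|_{L^2}.\tag{A.2}$$
Let $s_G(z)$ denote $s(z)$ computed under the law of $X$ given $X\in G$. Since $\|\phi_z(x)\|^2=\pi/2$, the law of total covariance gives
$$s(z)\le\pi/2,\qquad s(z)\le s_G(z)+3\pi\Pr\{X\notin G\}.\tag{A.3}$$

**Lemma A.1.** *For all $z,\mu,r$, we have $s(z)\le C\Lambda(\mu,r)$.*

*Proof.* Angles are invariant under translation and scaling, so take $\mu=0$ and $r=1$. Write $z=\|z\|e$ with $\|e\|=1$. Set $\lambda=(1+\|z\|^2)^{-1/2}$ and $\nu=\lambda\|z\|$. For a point $x$, put
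$$\xi=(a,b)=(\|x\|^2-1,\langle x,e\rangle),\qquad D=\lambda^2\|x-z\|^2=1+\lambda^2a-2\lambda\nu b.$$
Use primes for a second point $x'$, and let $w=\langle x,x'\rangle$. When $D,D'>0$,
$$H:=\|x-z\|-\|x'-z\|=\frac{\lambda(a-a')-2\nu(b-b')}{\sqrt D+\sqrt{D'}}.$$
The law of cosines reads $4\sin^2(\theta_z/2)=(\|x-x'\|^2-H^2)/(\|x-z\|\|x'-z\|)$. Hence
$$\theta_z(x,x')=F(\xi,\xi',w):=2\arcsin\left[\frac\lambda2\left(\frac{2+a+a'-2w-H^2}{\sqrt{DD'}}\right)^{1/2}\right].$$

At $(\xi,\xi',w)=0$ we have $D=D'=1$, the fraction in parentheses equals $2$, and the argument of $\arcsin$ is $\lambda/\sqrt2\le1/\sqrt2$. By compactness, there is an absolute $c_0\in(0,1/4)$ such that $F$ has bounded first and second derivatives on $\{\|\xi\|,\|\xi'\|,|w|\le c_0\}$, uniformly over $(\lambda,\nu)\in[0,1]^2$.

Let $G=\{x:\|\xi\|\le c_0\}$. For $x,x'\in G$,
$$|\theta_z(x,x')-F(\xi,0,0)-F(0,\xi',0)+F(0,0,0)|\le C(|w|+\|\xi\|\|\xi'\|).\tag{A.4}$$
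For $|w|\le c_0$, this follows from the bounds on $\partial_wF$ and $\partial_\xi\partial_{\xi'}F$. For $|w|>c_0$, it holds because the left side is at most $2\pi$.

Since $\min(1,\|\xi\|^2)\le\min(1,a^2)+b^2I(\|x\|\le2)$, we have $E\min(1,\|\xi(X)\|^2)\le\Lambda$. Thus $\Pr\{X\notin G\}\le\Lambda/c_0^2$. If $\Lambda>c_0^2/2$, the lemma follows from $s\le\pi/2$. Otherwise $G$ has probability at least $1/2$. It lies in the ball of radius $2$, so
$$E[\langle X,X'\rangle^2\mid X,X'\in G]\le4\|EXX^{\mathrm T}I(\|X\|\le2)\|^2\le4\Lambda^2,\qquad E[\|\xi(X)\|^2\mid X\in G]\le2\Lambda.$$
By (A.2) and (A.4), $s_G(z)\le C\Lambda$. Now apply (A.3). ∎

**Lemma A.2.** *If $\eta\le9/10$, there are $\mu$ and $r$ with $\Lambda(\mu,r)\le C\sigma$.*

*Proof.* We always have $\Lambda\le5$, so we may assume that $\sigma$ is below a small absolute constant. Write $o(1)$ for a quantity bounded by a function of $\sigma$ alone that tends to zero with $\sigma$. By (A.1), $\eta=o(1)$. Hence $X_1,X_2,X_3$ are distinct with probability $1-o(1)$.

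*Step 1: a typical triangle is nearly equilateral.* For every $z$,
$$E\big(\langle u_z(X),u_z(X')\rangle-\|m_z\|^2\big)^2=\|\Sigma_z\|^2+2m_z^{\mathrm T}\Sigma_zm_z\le3s(z).$$
Let $g(z)=\arccos\|m_z\|^2$. We have $Es(X)\le\sigma$, and $\arccos$ is bounded and uniformly continuous. So the angle at $X_i$ in the triangle $X_1X_2X_3$ differs from $g(X_i)$ by $o(1)$ in $L^2$. The angles of a triangle sum to $\pi$. By independence,
$$3E\{g(X)-\pi/3\}^2\le E\Big[\sum_{i=1}^3\{g(X_i)-\pi/3\}\Big]^2=o(1).$$
Thus $\|m_{X_1}\|^2=1/2+o(1)$ in $L^2$. Moreover,
$$E\big(\langle m_{X_1},u_{X_1}(X_2)\rangle-\|m_{X_1}\|^2\big)^2\le E\|\Sigma_{X_1}\|\le\sigma,\qquad \Pr\{s(X)>2\sigma\}\le1/4.$$
A union bound now yields points $z_1\ne z_2$ with $s(z_1),s(z_2)\le2\sigma$ and
$$\|m_{z_1}\|^2,\ \ \langle m_{z_1},u_{z_1}(z_2)\rangle,\ \ \langle m_{z_2},u_{z_2}(z_1)\rangle\ \in[0.49,0.51].$$
Translate and rescale so that $z_1=0$ and $z_2=e$ is a unit vector.

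*Step 2: two angles determine a distance.* Let $T_1=\langle u_0(X),e\rangle$ and $T_2=-\langle u_e(X),e\rangle$. Their means lie in $[0.49,0.51]$, and their variances are at most $2\sigma$ by (A.1). So both lie in $[0.4,0.6]$ outside an event of probability at most $C\sigma$. When they do, the law of sines gives
$$\|X\|=R(T_1,T_2):=\frac{\sin(\arccos T_2)}{\sin(\arccos T_1+\arccos T_2)}.$$
On $[0.4,0.6]^2$, the function $R$ is Lipschitz and takes values in $[1/2,2]$. With $L=R(ET_1,ET_2)$ and $\Delta=\|X\|/L-1$, it follows that
$$E\min(1,\Delta^2)\le C\sigma.\tag{A.5}$$

*Step 3: the shell.* Put $m=m_0$, $u=u_0(X)$ and $v=u-m$. Choose $\mu=Lm$ and $r=L\sqrt{1-\|m\|^2}$. Since $X=L(1+\Delta)u$,
$$\sqrt{1-\|m\|^2}\;\bar X=v+\Delta u=(1+\Delta)v+\Delta m.$$
If $|\Delta|\le1/2$, then $\|u\|=1$ and so $\|v\|^2=1-\|m\|^2-2\langle m,v\rangle$. In that case
$$\big|\|\bar X\|^2-1\big|\le C(|\langle m,v\rangle|+|\Delta|).$$
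As $E\langle m,v\rangle^2\le2\sigma$, (A.5) bounds the first term of $\Lambda$ by $C\sigma$.

If $\|\bar X\|\le2$, then $\|X\|\le3L$ and $|\Delta|\le2$. Therefore
$$\bar X\bar X^{\mathrm T}I(\|\bar X\|\le2)\preceq C\{vv^{\mathrm T}+\min(1,\Delta^2)\,mm^{\mathrm T}\}.$$
The Hilbert–Schmidt norm is monotone on positive semidefinite matrices. So the second term of $\Lambda$ is at most $C(\|\Sigma_0\|+\sigma)\le C\sigma$. ∎

*Proof of Theorem 2.1.* If $\eta\le9/10$, the two lemmas give
$$\sigma\le\sup_zs(z)\le C\inf\Lambda\le C\sigma.$$
If $\eta>9/10$, take $G$ in (A.3) to be the largest atom. Then $s(z)\le3\pi(1-\eta)\le C\sigma$ by (A.1).

For the lower bound on $\sigma$, note that $\operatorname{tr}\Sigma_z=\frac12E\|u_z(X)-u_z(X')\|^2$. Sum $\frac12\|u_{x_i}(x_j)-u_{x_i}(x_k)\|^2$ over the three vertices $x_i$ of a triangle. For distinct vertices the sum is at least $3/2$, because the cosines of the angles sum to at most $3/2$. If exactly two vertices coincide, the sum is $1$. All of $X_1,X_2,X_3$ coincide with probability at most $\eta^2$, so $E\operatorname{tr}\Sigma_{X_1}\ge(1-\eta^2)/3$. Since $\Sigma_{X_1}$ has rank at most $d$,
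$$\sigma\ge E\|\Sigma_{X_1}\|\ge E\operatorname{tr}\Sigma_{X_1}/\sqrt d\ge(1-\eta^2)/(3\sqrt d).\qquad∎$$

## B. A moment bound

We use two published inequalities. Let $\zeta_i,\zeta_i'$, $1\le i\le\ell$, be independent copies of $\zeta$, and let $k\ge2$. Bernstein's inequality gives, for bounded centered $f$,
$$\Big\|\ell^{-1}\sum_if(\zeta_i)\Big\|_{L^k}\le C\Big\{\sqrt{k/\ell}\,\|f\|_{L^2}+(k/\ell)\|f\|_\infty\Big\}.\tag{B.1}$$
For a bounded symmetric kernel $g$ with $Eg(\zeta,y)=0$ for all $y$,
$$\Big\|\ell^{-2}\sum_{i,j}g(\zeta_i,\zeta_j')\Big\|_{L^k}\le C\Big\{\frac k\ell\|g\|_{L^2}+\Big(\frac k\ell\Big)^{3/2}\sup_y\|g(\zeta,y)\|_{L^2}+\Big(\frac k\ell\Big)^2\|g\|_\infty\Big\}.\tag{B.2}$$
This is the integrated form of Theorem 3.3 of (Giné et al., 2000), with the $L^2\to L^2$ operator norm of $g$ bounded by $\|g\|_{L^2}$. For $k=2$, the left sides of (B.1) and (B.2) equal $\|f\|_{L^2}/\sqrt\ell$ and $\|g\|_{L^2}/\ell$.

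**Lemma B.1.** *Let $v=\mathrm{Pcov}(X,Y)$, $n\ge5$, $k\ge2$ and $\lambda=\sqrt{k\sigma_-/n}+k/n$. With probability at least $1-e^{-k}$,*
$$|U_n-v^2|\le C(v\lambda+\lambda^2)\qquad\text{and}\qquad|\widetilde{\mathrm{Pcov}}-v|\le C\lambda.$$
*For $k=2$, the same holds with $\lambda=\sqrt{\sigma_-/n}$.*

*Proof.* By symmetry, assume $\sigma_x=\sigma_-$. For a fixed anchor $z=(z_1,z_2)$, put
$$d_x=\phi_{z_1}(X_1)-\phi_{z_1}(X_2),\qquad d_y=\phi_{z_2}(Y_1)-\phi_{z_2}(Y_2),\qquad \xi_z(W_1,W_2)=\tfrac12d_x\otimes d_y.$$
Then $E\xi_z=\Gamma_z$, $\|d_x\|^2,\|d_y\|^2\le2\pi$, and $\|\xi_z\|\le\pi$. Also $E\,d_x\otimes d_x=2\,\mathrm{Cov}\,\phi_{z_1}(X)$. For distinct indices,
$$h_{rijkl}=\langle\xi_{W_r}(W_i,W_j),\xi_{W_r}(W_k,W_l)\rangle.$$

Let primes denote independent copies. Cauchy–Schwarz and Theorem 2.1 give, for every $z$ and every tensor $A$,
$$\|\Gamma_z\|^2\le s_x(z_1)s_y(z_2)\le C\sigma_-,\tag{B.3}$$
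$$E\langle A,\xi_z\rangle^2\le\tfrac\pi2E\|A^*d_x\|^2\le\pi s_x(z_1)\|A\|^2\le C\sigma_-\|A\|^2,\tag{B.4}$$
$$E\langle\xi_z,\xi_z'\rangle^2\le\tfrac{\pi^2}4E\langle d_x,d_x'\rangle^2=\pi^2s_x(z_1)^2\le C\sigma_-^2.\tag{B.5}$$
In (B.3) we used that $\|\Gamma_z\|^2$ is the $L^2$ inner product of the two doubly centered kernels.

Let $\ell=\lfloor n/5\rfloor$. Use $\ell$ observations as anchors $Z_1,\dots,Z_\ell$, and arrange $4\ell$ others into two groups of $\ell$ disjoint couples. Let $S_z$ and $S_z'$ be the averages of $\xi_z-\Gamma_z$ over the two groups. Define
$$T=\frac1\ell\sum_r\langle\Gamma_{Z_r}+S_{Z_r},\Gamma_{Z_r}+S_{Z_r}'\rangle=Q+\frac1\ell\sum_r\langle\Gamma_{Z_r},S_{Z_r}+S_{Z_r}'\rangle+\frac1\ell\sum_r\langle S_{Z_r},S_{Z_r}'\rangle,$$
where $Q=\ell^{-1}\sum_r\|\Gamma_{Z_r}\|^2$. As in (Hoeffding, 1963), $U_n$ is the average of $T$ over all permutations of the sample. Hence $\|U_n-v^2\|_{L^k}\le\|T-v^2\|_{L^k}$. We bound the three terms of $T$.

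By (B.3), the summands of $Q$ lie in $[0,C\sigma_-]$. Their mean is $v^2$, so their variance is at most $C\sigma_-v^2$. Thus (B.1) gives $\|Q-v^2\|_{L^k}\le C(v\lambda+\lambda^2)$. It follows that $\|\sqrt Q\|_{L^k}\le C(v+\lambda)$.

For fixed $z$, (B.1) and (B.4) give $\|\langle\Gamma_z,S_z\rangle\|_{L^k}\le C\lambda\|\Gamma_z\|$, and likewise for $S_z'$. Given the anchors, the second term therefore has $L^k$ norm at most $C\lambda\sqrt Q$, by Minkowski and Cauchy–Schwarz. Its unconditional norm is at most $C\lambda(v+\lambda)$.

For the third term, fix $z$ and apply (B.2) to $g=\langle\xi_z-\Gamma_z,\xi_z'-\Gamma_z\rangle$. This is the double centering of the kernel in (B.5), so $\|g\|_{L^2}\le C\sigma_-$. By (B.4), $\sup_y\|g(\cdot,y)\|_{L^2}\le C\sqrt{\sigma_-}$, and clearly $\|g\|_\infty\le4\pi^2$. So $\|\langle S_z,S_z'\rangle\|_{L^k}\le C\lambda^2$ uniformly in $z$. Conditioning on the anchors and using Minkowski gives the same bound for the third term.

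Altogether, $\|U_n-v^2\|_{L^k}\le C(v\lambda+\lambda^2)$. For $k=2$, the exact $L^2$ formulas in place of (B.1) and (B.2) give this with $\lambda=\sqrt{\sigma_-/n}$. Markov's inequality yields the first assertion. The second follows from
$$|\widetilde{\mathrm{Pcov}}-v|\le\min\{|U_n-v^2|/v,\ |U_n-v^2|^{1/2}\},$$
using the first bound if $v\ge\lambda$ and the second otherwise. ∎

## C. Proofs of the upper bounds

Suppose that $b_1,b_2>0$, $0\le a\le\sqrt{b_1b_2}$ and $0\le\beta\le1/2$. If $|\hat a-a|\le\beta\sqrt{b_1b_2}$ and $|\hat b_i-b_i|\le\beta b_i$, then $(\hat b_1\hat b_2/b_1b_2)^{1/2}\in[1-\beta,1+\beta]$. Consequently,
$$\left|\frac{\hat a}{(\hat b_1\hat b_2)^{1/2}}-\frac a{(b_1b_2)^{1/2}}\right|\le4\beta.\tag{C.1}$$
If the first ratio is clipped to $[0,1]$, then (C.1) holds for every $\beta\ge0$.

*Proof of Theorem 2.2.* Each bound has the form $8e^{-k}$ and is trivial for $k<2$. Let $c_1$ be a small absolute constant. Inequality (2) is Lemma B.1 with $k=c_1n\min(\varepsilon^2/\sigma_-,\varepsilon)$.

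Next take $k=c_1n\varepsilon^2\sigma_-$, and apply the lemma to $(X,Y)$, $(X,X)$ and $(Y,Y)$. The three values of $\lambda$ are at most $2\sqrt{c_1}\,\varepsilon$ times $\sqrt{\sigma_x\sigma_y}$, $\sigma_x$ and $\sigma_y$, respectively. With probability at least $1-3e^{-k}$, (C.1) therefore applies to $(a,b_1,b_2)=(\mathrm{Pcov},\sigma_x,\sigma_y)$ with $\beta=C\sqrt{c_1}\,\varepsilon$. This proves (3).

On the same event, the three statistics $U_n$ satisfy the hypotheses of (C.1) for $(\mathrm{Pcov}^2,\sigma_x^2,\sigma_y^2)$, with $\beta=C\sqrt{c_1}\,\varepsilon\le\varepsilon/8$. We have $|h_{rijkl}|\le\pi^2$, and at most a fraction $10/n$ of the five-tuples contain a repeated index. Hence
$$|V_n-U_n|\le20\pi^2/n.\tag{C.2}$$
For $n\ge160\pi^2/(\varepsilon\sigma_-^2)$, the three statistics $V_n$ thus satisfy those hypotheses with $\beta=\varepsilon/4$. This proves (4). ∎

*Proof of Theorem 3.1.* By the case $k=2$ of Lemma B.1, each block estimate is within $C\sqrt{\sigma_-M/n}$ of $\mathrm{Pcov}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-M/8}$. The same argument applies to the marginals. So with probability at least $1-3e^{-M/8}\ge1-\delta$,
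$$|\overline{\mathrm{Pcov}}-\mathrm{Pcov}|\le C\sqrt{\frac{\sigma_-M}n},\qquad|\bar\sigma_x-\sigma_x|\le C\sqrt{\frac{\sigma_xM}{N_x}},\qquad|\bar\sigma_y-\sigma_y|\le C\sqrt{\frac{\sigma_yM}{N_y}}.\tag{C.3}$$
Since $\sigma_-/(\sigma_x\sigma_y)=1/\sigma_+$ and $M\le10t$, the clipped form of (C.1) gives (5).

On the event (C.3), $\bar\sigma_x\le2\sigma_x+Ct/N_x$. Hence $\min\{1,t/(N_x\sigma_x)\}\le Ct/(N_x\bar\sigma_x)$, where the right side is read as $+\infty$ if $\bar\sigma_x=0$. The other two terms are treated alike, using $N_x,N_y\ge n$ for the one with $\sigma_+$. The error is at most $1$, so the empirical version follows. ∎

*Proof of Theorem 4.1(a).* Projection variances are at most $\pi/2$, so the hypothesis on $n$ ensures $n\ge5M$. With probability at least $1-\delta$, the first two bounds of (C.3) hold for all $J$ layers. Apply (C.1) with $\hat b_2=b_2=\sigma_y$. Under the stated sample sizes, every $\overline{\mathrm{Pcov}}_j/\sqrt{\bar\sigma_j\sigma_y}$ is within $\varepsilon/4$ of $\omega_j$. Hence $\omega_{\widehat j}\ge\max_j\omega_j-\varepsilon/2$, which implies (7) because $\omega_j\in[0,1]$. ∎

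## D. Proofs of the lower bounds

### D.1. Gaussian mixtures

Let $G\sim N(0,I_p/p)$, and let $e_1$ be the first coordinate vector. For $|u|\le1$, put $f_z(u)=E\phi_z(G+ue_1)$.

**Lemma D.1.** *For all $z$ and all $u,u'\in[-1,1]$,*
$$\|\mathrm{Cov}\,\phi_z(G+ue_1)\|\le\frac C{\sqrt p},\qquad\|f_z(u)-f_z(u')\|\le C|u-u'|,\qquad\|f_z(u)+f_z(-u)-2f_z(0)\|\le Cu^2.$$
*If $\|z\|\le3$, then also $\|f_z(u)-f_z(u')\|\ge c|u-u'|$.*

*Proof.* Square-integrable functions of two jointly Gaussian variables with correlation $\varrho$ have correlation at most $|\varrho|$ in absolute value (Gebelein, 1941). So the covariance operator has an integral kernel bounded by $\frac\pi2|\alpha^{\mathrm T}\alpha'|$. This bound has $L^2$ norm $\pi/(2\sqrt p)$.

Let $F_0$ be the standard normal distribution function, $A=\sqrt p\,\alpha_1$ and $A_z=\sqrt p\,\alpha^{\mathrm T}z$. Then
$$f_z(u)(\alpha)=\sqrt{\pi/2}\,\{2F_0(A_z-uA)-1\}.$$
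For uniform $\alpha$ we have $EA^2=1$, $EA^4\le3$ and $EA_z^2=\|z\|^2$. The two upper bounds on $f_z$ follow because $F_0'$ and $F_0''$ are bounded.

Suppose $\|z\|\le3$. By the Paley–Zygmund and Chebyshev inequalities, the event $\{1/2\le A^2\le100,\ |A_z|\le30\}$ has probability at least $1/12-2/100$. On this event, the derivative of $f_z(u)(\alpha)$ in $u\in[-1,1]$ has constant sign and absolute value at least $c$. This gives the lower bound. ∎

Our examples have the form
$$X=G+\xi e_1,\qquad Y=G'+\zeta e_1,\tag{D.1}$$
where $G'\sim N(0,I_q/q)$, the pair $(\xi,\zeta)$ takes values in $[-1,1]^2$, and $G$, $G'$, $(\xi,\zeta)$ are independent. These laws have densities. Theorem 2.1, Lemma D.1 and the law of total covariance give
$$\Gamma_z=\mathrm{Cov}(f_{z_1}(\xi),f_{z_2}(\zeta)),\qquad\frac1{3\sqrt p}\le\sigma_x\le C\Big(\frac1{\sqrt p}+E\xi^2\Big),\tag{D.2}$$
and similarly for $\sigma_y$. Each of $X$ and $Y$ has norm at most $3$ with probability at least $3/4$. So both components of a random anchor satisfy the last condition of Lemma D.1 with probability at least $1/2$.

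We define two families of laws indexed by a parameter $r$. In each, $\rho(r)$ denotes the projection correlation.

**Family I.** Let $d=\min(p,q)$ and $\beta=d^{-1/2}$. For a constant $\tau\in(0,1]$, put $\tau_x=\tau(d/p)^{1/4}$ and $\tau_y=\tau(d/q)^{1/4}$. Let $S,T$ be uniform signs with $EST=r\in[0,1/4]$, and let $B\sim\mathrm{Bernoulli}(\beta)$ be independent of them. Set
$$\xi=\tau_xBS,\qquad\zeta=\tau_yBT.$$
The marginal laws do not depend on $r$. By (D.2), $\sigma_x\asymp p^{-1/2}$ and $\sigma_y\asymp q^{-1/2}$, uniformly in $\tau$.

Write $f_{z_1}(\xi)=f_{z_1}(0)+B\mathsf e_x+BS\mathsf o_x$, where
$$\mathsf e_x=\tfrac12\{f_{z_1}(\tau_x)+f_{z_1}(-\tau_x)\}-f_{z_1}(0),\qquad\mathsf o_x=\tfrac12\{f_{z_1}(\tau_x)-f_{z_1}(-\tau_x)\}.$$
With the same notation for $Y$,
$$\Gamma_z=\beta(1-\beta)\,\mathsf e_x\otimes\mathsf e_y+\beta r\,\mathsf o_x\otimes\mathsf o_y.$$
We have $\beta\tau_x\tau_y=\tau^2(pq)^{-1/4}$ and $\tau_x\tau_y\le\tau^2$. Lemma D.1 therefore gives $\rho(0)\le C\tau^4$ and $\rho(1/4)\ge c\tau^2-C\tau^4$. Fix $\tau$ to be a small absolute constant. Then $\rho(1/4)^2-\rho(0)^2\ge c$.

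**Family II.** Let $r\in[1,L]$ and $p\ge p_0\ge4L^2$, where $L$ and $p_0$ are absolute constants chosen below. Let $S$ be a uniform sign, and let $B\sim\mathrm{Bernoulli}(\beta)$ be independent of it, with $\beta=r/\sqrt p\le1/2$. Set
$$\xi=(1-B)p^{-1/4}S+B,\qquad\zeta=q^{-1/4}S.$$
The law of $Y$ does not depend on $r$, and $\sigma_y\asymp q^{-1/2}$. Define $\mathsf o_x,\mathsf o_y$ as before, with $\tau_x=p^{-1/4}$ and $\tau_y=q^{-1/4}$. Then $\Gamma_z=(1-\beta)\mathsf o_x\otimes\mathsf o_y$, so $\mathrm{Pcov}^2\asymp(pq)^{-1/2}$.

By (D.2), $\sigma_x\le Cr/\sqrt p$. Conditioning on $B$ gives
$$\mathrm{Cov}\,\phi_z(X)\succeq\beta(1-\beta)\,D_z\otimes D_z,\qquad D_z=f_z(1)-Ef_z(p^{-1/4}S).$$
For $\|z\|\le3$, Lemma D.1 gives $\|D_z\|\ge c-Cp^{-1/4}$. Hence $\sigma_x\asymp r/\sqrt p$ once $p_0$ is large. Therefore $\rho(r)^2\asymp1/r$, with constants independent of $L$. Fix $L$, and then $p_0$, large enough that $\rho(1)^2-\rho(L)^2\ge c$.

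Both families lie in $\mathcal P_{p,q}$ if $C_0$ is large enough. In each, $\rho^2$ changes by at least an absolute constant $c_2$ across the parameter interval. For $\varepsilon\le c_2/3$, cut that interval into $\lfloor c_2/(3\varepsilon)\rfloor$ equal pieces. The endpoints of some piece can be named $r^+$ and $r^-$ so that
$$\rho(r^+)^2-\rho(r^-)^2\ge3\varepsilon,\qquad|r^+-r^-|\le C\varepsilon.\tag{D.3}$$

### D.2. Proof of Theorem 3.2

The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/\{b(1-b)\}$. Also, if an event has probability at least $7/8$ under $P$ and at most $\delta'\le1/8$ under $P'$, then data processing gives
$$\mathrm{KL}(P\|P')\ge\tfrac78\log(1/\delta')-\log2\ge\tfrac12\log(1/\delta').\tag{D.4}$$
Apply this to the event that the estimate is within $\varepsilon$ of $\rho(r^+)^2$. By (D.3), in either family the laws of the whole data set under $r^+$ and $r^-$ have divergence at least $\frac12\log(1/\delta)$.

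In Family I, unpaired observations contribute no divergence. A pair is a function of $(B,BS,BT)$ and independent noise, so it contributes at most $C\beta\varepsilon^2=C\varepsilon^2/\sqrt d$. This gives the bound on $n$.

In Family II, unpaired observations of $Y$ contribute nothing. A pair, or an unpaired observation of $X$, contributes at most the divergence between the two laws of $B$. That divergence is at most $C\varepsilon^2/\sqrt p$, which gives the bound on $N_x$ when $p\ge p_0$. When $p<p_0$, it follows from $N_x\ge n$. The bound on $N_y$ is symmetric. ∎

### D.3. Proof of Theorem 4.1(b)

Let $X^t=(X^1,\dots,X^J)$, and let $\mathbf\Phi^i$ extract the block $X^i\in\mathbb R^p$. The blocks and the response are built as in (D.1), with independent Gaussian noises. We construct laws $P_1,\dots,P_J$ such that, under $P_j$, the pair $(X^i,Y^t)$ has parameter $r^+$ for $i=j$ and $r^-$ for $i\ne j$.

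By (D.3), a rule satisfying (7) returns $j$ with probability at least $1-\delta$ under $P_j$. Under $P_1$, some $j\ne1$ is returned with probability at most $\delta/(J-1)$. For this $j$, (D.4) shows that the divergence of the data under $P_j$ from the data under $P_1$ is at least $c\log(J/\delta)$.

*The bound on $n$.* Use Family I, with one variable $B$ shared by all blocks and the response, and independent of all signs. Let $S_0$ be a uniform sign. Given $S_0$, let the signs $S_1,\dots,S_J$ of the blocks be independent with mean $S_0/2$. Under $P_j$, draw the sign $T$ of the response with
$$E[T\mid S_0,\dots,S_J]=2r^-S_0+\tfrac43(r^+-r^-)(S_j-S_0/2).$$
For small $\varepsilon_0$, this mean lies in $[-3/4,3/4]$. Direct calculation gives $ET=0$, $ETS_j=r^+$, and $ETS_i=r^-$ for the other $i\ge1$, as required.

The law of $X^t$ is the same under all the $P_j$, so unlabeled inputs contribute no divergence. The conditional means of $T$ under $P_j$ and $P_1$ differ by at most $C\varepsilon$, and $T$ affects the data only when $B=1$. So a labeled input contributes at most $C\varepsilon^2/\sqrt d$. Hence $Cn\varepsilon^2/\sqrt d\ge c\log(J/\delta)$.

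*The bound on $N$.* For $p<p_0$, it follows from $N\ge n$. Otherwise use Family II, with one shared sign $S$ and independent variables $B_1,\dots,B_J$ for the blocks. Under $P_j$, the variable $B_j$ has mean $r^+/\sqrt p$ and the others have mean $r^-/\sqrt p$. Only $B_1$ and $B_j$ change in law between $P_1$ and $P_j$. So each input, labeled or not, contributes at most $C\varepsilon^2/\sqrt p$. Hence $CN\varepsilon^2/\sqrt p\ge c\log(J/\delta)$. ∎

### D.4. Proof of Proposition 2.3

Independence gives $\mathrm{PC}=0$. Scale invariance and (D.2) with $\xi=\zeta=0$ give $\sigma_x^2=\sigma_y^2\asymp1/p$. Since $U_n$ is unbiased, (C.2) gives
$$E\sqrt{V_n(X,X)V_n(Y,Y)}\le EV_n(X,X)\le C(1/p+1/n).\tag{D.5}$$

We now bound the numerator from below. Let $\widehat\Gamma_r^*$ be the empirical cross-covariance of the features anchored at $W_r$, computed from all $n$ pairs. Let $\widehat\Gamma_r$ be computed from the other $n-1$ pairs. The features are bounded, so $\|\widehat\Gamma_r^*-\widehat\Gamma_r\|\le C/n$. Almost surely there are no ties, and then
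$$\theta_{X_r}(X_k,X_l)-a_{klr}=\tfrac\pi2\{I(k=r)+I(l=r)\}-\pi I(k=l=r).$$
Thus replacing $a$ and $b$ by the corresponding $\theta$ changes $h_{rijkl}$ only if $r\in\{i,j\}\cap\{k,l\}$. This affects at most a fraction $4/n^2$ of the tuples. After the replacement, the average over all tuples is $n^{-1}\sum_r\|\widehat\Gamma_r^*\|^2$. With $Q=n^{-1}\sum_r\|\widehat\Gamma_r\|^2$, we obtain
$$V_n(X,Y)\ge\{\max(\sqrt Q-C/n,0)\}^2-C/n^2.\tag{D.6}$$

The trace of $\mathrm{Cov}\,\phi_z(X)$ equals $E\theta_z(X,X')$. Its average over a random anchor is $\pi/3$, by the symmetry of a random triangle. Independence of $X$ and $Y$ therefore gives
$$EQ=\frac{n-2}{(n-1)^2}\cdot\frac{\pi^2}9.$$
Given $W_r$, center the features at their population means. Then $\widehat\Gamma_r$ is an average of independent, bounded, centered tensors, minus the tensor product of two averages of independent, bounded, centered vectors. Expanding the fourth power of the norm shows that each of these averages has fourth moment at most $C/n^2$. Hence $EQ^2\le E\|\widehat\Gamma_1\|^4\le C/n^2$.

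By the Paley–Zygmund inequality, $Q\ge c/n$ with probability at least an absolute constant $c_3$. On that event, (D.6) gives $V_n(X,Y)\ge c/n$ for all $n\ge C$. By (D.5) and Markov's inequality, the denominator of $\widehat{\mathrm{PC}}{}^2$ is at most $C(1/p+1/n)$ outside an event of probability $c_3/2$. By Cauchy–Schwarz, it is positive whenever the numerator is. So $\widehat{\mathrm{PC}}{}^2\ge c\min(1,p/n)$ with probability at least $c_3/2$. ∎
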